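\documentclass[10pt,journal,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbf{R}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\MAP}{\mathrm{MAP}}
\newcommand{\INT}{\mathrm{INT}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\begin{document}

\title{The connection between MAP estimation and regularization
characterizes Gaussian random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regularization in a reproducing kernel Hilbert space (RKHS) has an exact
Bayesian interpretation for general losses. Under a Gaussian random field
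prior, a single function, the RKHS estimate, supplies the maximum a
posteriori (MAP) estimate of every finite set of values that includes the
measured ones. We determine all random fields whose MAP estimates from linear
measurements are consistent in this sense. We assume only that the
finite-dimensional densities are continuous and vanish at infinity.
For noisy data and any one convex coercive loss, such as the quadratic,
absolute value, Huber or Vapnik loss, consistency holds if and only if the
field is Gaussian. For noise-free data, it holds if and only if the field is
Gaussian with a random scale factor. In both cases the estimate is an RKHS
estimate. Hence no other regularized estimator has this interpretation,
whatever the prior. The proof derives the Hilbert space structure from John's
equation for the X-ray transform and Blaschke's characterization of ellipsoids.
\end{abstract}

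\section{Introduction}

A function $F:\cX\to\RR$ is commonly recovered from noisy linear measurements
$y_i=L_iF+e_i$ by computing
\begin{equation}\label{Reg}
F_J\in\arg\min_f\Big(\sum_{i=1}^N V(y_i-L_if)+J(f)\Big).
\end{equation}
Here $V$ is a loss, $J$ is a regularizer, and $L_i$ may be a point evaluation,
a local average or a sample of a convolution. The classical regularizer is
$J(f)=\gamma\|f\|_\cH^2$, where $\cH$ is an RKHS. If the loss is also
quadratic, $F_J$ is the posterior mean of a Gaussian random field \cite{KW};
see \cite{Kanagawa,Unser} for later developments.

In other cases $F_J$ is often called the MAP estimate for a prior density
proportional to $e^{-J}$, although a function space carries no such density.
Aravkin, Bell, Burke and Pillonetto \cite{ABBP} gave this description an exact
meaning in the RKHS case. They showed that, for a Gaussian field and a general
loss, the MAP estimate of any finite set of values containing the measured
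ones is obtained by evaluating the RKHS estimate. In particular, the estimate
of one value does not depend on which other values are estimated with it. We
call this property \emph{consistency}. It is not automatic, since the mode of
a marginal density need not be the projection of the joint mode. It has
recently been used to define constrained Gaussian process estimates
\cite{Fair}.

This interpretation involves only finite-dimensional densities, so it makes
sense for non-Gaussian fields too. One would like to use it for total
variation, sparsity-promoting or Banach space regularizers, and for
heavy-tailed priors.
\emph{We prove that consistency forces the field to be Gaussian and the
estimate to be an RKHS estimate. If consistency is required only for
noise-free data, the only further freedom is a random scale factor in the
covariance.}

Earlier work on non-Gaussian priors treats particular families or other
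notions of mode. Lassas and Siltanen \cite{LS} showed that discretized total
variation priors behave badly under grid refinement, which led to the Besov
priors of \cite{LSS}. Modes defined through small balls in a function space
are known to solve \eqref{Reg} for Gaussian and Besov priors
\cite{DLSV,HB,ABDH}. Such modes need not restrict to modes of the
finite-dimensional posteriors.

The closest earlier characterizations assume part of the linear structure that
we derive. Vershik \cite{Vershik} and Hardin \cite{Hardin} obtained elliptical
laws, and Gaussian scale mixtures in infinite dimension, from the hypothesis
that all conditional means are linear in the data. Kano \cite{Kano} studied
marginalization within the elliptical class. The converses of the representer
theorem in \cite{AMP,DS} start from a Hilbert space. We assume no linearity of
the estimate, and no symmetry, unimodality, differentiability or moments of
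the prior. The representation of posterior \emph{means} by regularizers is a
different question \cite{GN}, for which a Gaussian characterization appears in
\cite{Liu}.

Section \ref{Model} defines the model and the two notions of consistency.
Section \ref{Results} states the characterizations, and Section \ref{Examples}
gives examples that explain their hypotheses. Section \ref{Conclusion}
concludes. The proofs are collected in Section \ref{Appendix}.

\section{Statistical Model}\label{Model}

Let $\cL$ be an infinite-dimensional real vector space of measurement
functionals. The basic example is the span of the point evaluations on an
infinite set $\cX$. A random field $F$ assigns to each $L\in\cL$ a random
variable $LF$, linearly in $L$.

The letters $R,S,T,W$ denote finite-dimensional subspaces of $\cL$. The
restriction $F_S$ of $F$ to $S$ is a random vector in the dual space $S^*$. In
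a basis $L_1,\dots,L_n$ of $S$ it is $[L_1F,\dots,L_nF]^{\mathrm T}$. For
$f\in S^*$ we write $Lf$ for its value at $L\in S$, and $f|_R$ for its
restriction to $R\subset S$.

\begin{assumption}\label{Field}
Each $F_S$ has a continuous density $p_S$ that tends to zero at infinity.
\end{assumption}

This guarantees that MAP estimates exist. For a Gaussian field it says that
the covariance is positive definite.

\begin{assumption}\label{Noise}
The loss $V:\RR\to[0,\infty)$ is convex, and $V(r)\to\infty$ as
$|r|\to\infty$. The errors $e_i$ are independent of each other and of $F$,
with density proportional to $\exp[-V/(2\sigma^2)]$, where $\sigma>0$ is fixed.
\end{assumption}

A data set is a finite list of pairs $(L_i,y_i)\in\cL\times\RR$. If $S$
contains every $L_i$, the set of MAP estimates of $F_S$ is
\[
\MAP_S=\arg\min_{f\in S^*}
\Big(\sum_{i=1}^N\frac{V(y_i-L_if)}{2\sigma^2}-\log p_S(f)\Big).
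\]
Noise-free data take the form $F_R=y$. For $S\supset R$, the set of MAP
estimates is then
\[
\INT_S(y)=\arg\max\{p_S(f): f\in S^*,\ f|_R=y\}.
\]

\begin{definition}
The field $F$ is \emph{$V$-consistent} if, for every data set and all
$S\subset T$ containing its functionals, some element of $\MAP_T$ restricts to
an element of $\MAP_S$. It is \emph{interpolation consistent} if
\[
\INT_T(y)|_S=\INT_S(y)
\]
whenever $R\subset S\subset T$ and $p_T$ is not identically zero on
$\{f:f|_R=y\}$.
\end{definition}

Neither definition requires the estimates to be unique.

\section{Consistent estimation and reproducing kernel Hilbert spaces}
\label{Results}

\subsection{Gaussian fields with a random scale factor}\label{Forward}

Let $\mu$ be a linear form and $K$ an inner product on $\cL$, and let
$\lambda>0$ be a random variable. We call $F$ a \emph{Gaussian scale mixture}
if
\begin{equation}\label{Mixture}
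\EE\,e^{iLF}=e^{iL\mu}\,\EE\,e^{-\lambda K(L,L)/2},\qquad L\in\cL .
\end{equation}
Thus, given $\lambda$, the field is Gaussian with mean $\mu$ and covariance
$\lambda K$. This is the type of hierarchical prior used in \cite{ABBP} when
the regularization parameter is unknown.

Let $\cH$ be the Hilbert space of linear forms $f$ on $\cL$ for which
$\|f\|_\cH=\sup\{Lf:K(L,L)\le1\}$ is finite. When $\cL$ is spanned by the
point evaluations $\delta_x$, this is the RKHS with kernel
$K(\delta_x,\delta_{x'})$. For $u\in S^*$, let $\|u\|_S$ be the same supremum
taken over $L\in S$. It is the least norm of an extension of $u$ to $\cL$, or
to any $T\supset S$. With $n=\dim S$, \eqref{Mixture} gives
\begin{equation}\label{MixDensity}
p_S(u)\propto h_n(\|u-\mu\|_S^2),\quad
h_n(r)=\EE\big[\lambda^{-n/2}e^{-r/(2\lambda)}\big].
\end{equation}
The function $h_n$ is strictly decreasing. So for every $S\supset R$, the only
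element of $\INT_S(y)$ is the restriction of
\begin{equation}\label{Interp}
\arg\min\{\|f-\mu\|_\cH: f\in\mu+\cH,\ f|_R=y\}.
\end{equation}
If $\lambda$ is constant, then $-\log h_n(r)$ is $r/(2\lambda)$ plus a
constant. In that case the only element of $\MAP_S$ is the restriction of
\begin{equation}\label{RKHS}
\hat F=\arg\min_{f\in\mu+\cH}
\Big(\sum_{i=1}^NV(y_i-L_if)+\gamma\|f-\mu\|_\cH^2\Big),
\end{equation}
where $\gamma=\sigma^2/\lambda$. This is \cite[Proposition 5]{ABBP}, written
for linear measurements. Our results are the converses of these two facts.

\subsection{Noise-free measurements}

\begin{theorem}\label{MainInterp}
A field satisfying Assumption \ref{Field} is interpolation consistent if and
only if it is a Gaussian scale mixture. Its MAP estimates from noise-free data
are then unique and are given by the minimum norm interpolant \eqref{Interp}.
\end{theorem}

The proof compares two ways of removing a variable from a density, namely
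integration and maximization along parallel lines. Consistency implies that
the two resulting functions have the same level sets. The line integrals obey
John's equation \cite{John} as the direction varies. This forces the points
where parallel lines touch a level surface of the density to lie in a plane,
which happens in all directions only for ellipsoids. A second consequence of
John's equation, applied in dimension four, shows that the ellipsoids are
concentric and homothetic. The smoothness and decay needed for these steps
hold automatically for generic marginals and sections of the field.

\subsection{Noisy measurements}

\begin{theorem}\label{MainNoisy}
Suppose that $F$ satisfies Assumption \ref{Field}, and fix any $V$ and
$\sigma$ as in Assumption \ref{Noise}. The following are equivalent.
\begin{enumerate}
\item[(i)] $F$ is $V$-consistent.
\item[(ii)] For all $S\subset T$ there is a constant $c>0$ such that
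$p_S(u)=c\max\{p_T(f):f|_S=u\}$ for every $u\in S^*$.
\item[(iii)] $F$ is Gaussian.
\end{enumerate}
The MAP estimates are then unique and are given by \eqref{RKHS}.
\end{theorem}

Property (ii) is the fact about Gaussian vectors on which the proof in
\cite{ABBP} rests. The theorem shows that it is also necessary, even for a
single loss.

\begin{corollary}\label{Regularizers}
Let $J$ be any functional on a space of functions on which $\cL$ acts, and let
Assumptions \ref{Field} and \ref{Noise} hold. Suppose that, for every data
set, \eqref{Reg} has a solution with $F_J|_S\in\MAP_S$ for all $S$ containing
the measured functionals. Then $F$ is Gaussian, and $LF_J=L\hat F$ for every
$L\in\cL$.
\end{corollary}

Indeed, $F_J|_T$ restricts to $F_J|_S$, so (i) holds. For the quadratic loss,
for instance, $F_J$ must be affine in $y$. This excludes total variation and
$\ell_1$ regularization for every field satisfying Assumption \ref{Field},
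including fields not constructed from $J$.

Measurements with signed weights are not needed when the densities are
positive.

\begin{proposition}\label{Averages}
Let $\cL$ be the span of the point evaluations, and suppose that every $p_S$
is positive. Theorems \ref{MainInterp} and \ref{MainNoisy} remain true if
consistency is required only for measurements $\sum_jw_j\delta_{x_j}$ with all
$w_j\ge0$, and for subspaces spanned by such measurements.
\end{proposition}

\section{Examples}\label{Examples}

The first example separates the two theorems.

\begin{example}
Let $F$ be a centered Student process with $k$ degrees of freedom \cite{Shah},
so that $p_S(u)\propto(1+\|u\|_S^2/k)^{-(k+n)/2}$. It is interpolation
consistent. For noisy data, comparing $f\in\MAP_S$ with zero gives
\[
(k+n)\log\big(1+\|f\|_S^2/k\big)\le\sigma^{-2}\sum_{i=1}^NV(y_i).
\]
As unobserved locations are added, $n\to\infty$ and the estimate tends to
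zero, whatever the data.
\end{example}

The next two show that some linear combinations of point values, and some
condition on the dimension of $\cL$, are needed.

\begin{example}
Let the values $F(x)$ be independent Laplace variables. If $S\subset T$ are
spanned by point evaluations, the densities factor and property (ii) holds.
The field is not Gaussian.
\end{example}

\begin{example}
On $\RR^2$ consider the unnormalized density
\[
p(x)=\frac2\pi\int_{\max(|x|,1)}^\infty
\frac{s\,e^{-s^2}}{\sqrt{s^2-|x|^2}}\,ds .
\]
It is continuous, increases with $|x|$ for $|x|\le1$, and equals
$e^{-|x|^2}/\sqrt\pi$ for $|x|\ge1$. By Abel's inversion formula, its integral
over a line at distance $t$ from the origin is $\min(e^{-t^2},e^{-1})$. This
is $\sqrt\pi$ times its maximum on that line. So (ii) holds for a non-Gaussian
law when $\dim\cL=2$.
\end{example}

\section{Conclusion}\label{Conclusion}

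The result of \cite{ABBP} shows that the loss in RKHS regularization can be
changed freely without losing the MAP interpretation. We have shown that the
prior and the regularizer allow no such freedom. Requiring that an estimate
not depend on which other quantities are estimated already produces a kernel,
its RKHS, and a Gaussian scale mixture. Noisy data then force the scale to be
constant.

These statements concern exact consistency. They do not exclude convergence of
MAP estimates along a chosen sequence of discretizations, or the small-ball
interpretations of \cite{DLSV,HB,ABDH}. We have not determined which fields
with continuous paths are consistent for point measurements alone.

\section{Appendix}\label{Appendix}

\subsection{Lemmas}

We use the following two classical theorems.
\begin{itemize}
\item \emph{Blaschke's theorem} \cite[Section 12.3]{Gruber}. The shadow
boundary of a convex body in a given direction is the set of its points that
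lie on supporting lines with that direction. A convex body in $\RR^3$ all of
whose shadow boundaries are planar is an ellipsoid.
\item \emph{Schoenberg's theorem} \cite{Schoenberg}. If $\psi(|\xi|^2)$ is a
characteristic function on $\RR^n$ for every $n$, then
$\psi(r)=\EE e^{-\lambda r/2}$ for a random variable $\lambda\ge0$.
\end{itemize}

A \emph{flat} is an affine subspace. A law is \emph{elliptical} if it is that
of $c+BY$, where $B$ is invertible and the law of $Y$ is orthogonally
invariant. A function is elliptical if it depends only on $|B^{-1}(x-c)|$.

\begin{lemma}\label{Elliptical}
(a) Let $\cL$ have any dimension at least two. If $F_S$ has an elliptical
density whenever $\dim S=2$, then $\EE e^{iLF}=e^{iL\mu}\psi(K(L,L))$ for a
linear form $\mu$, an inner product $K$ and a function $\psi$. In particular
every $F_S$ is elliptical.

(b) If a weak limit of elliptical laws has a density, it is elliptical.

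(c) Let $p$ be a continuous density on $\RR^n$, $n\ge7$, that vanishes at
infinity. If its restriction to each flat in a dense set of seven-dimensional
flats is elliptical, then $p$ is elliptical.
\end{lemma}

\begin{IEEEproof}
(a) Each $LF$ has a unique center of symmetry, which we call $L\mu$. Fix
$L_0\ne0$. Since $L$ and $L_0$ lie in a two-dimensional subspace, $LF-L\mu$
has the law of $\rho(L)(L_0F-L_0\mu)$ for a unique $\rho(L)\ge0$. On every
two-dimensional subspace, $\mu$ is linear and $\rho$ is a Euclidean norm. So
$\mu$ is linear, and $\rho$ is a norm satisfying the parallelogram law.

(b) Write the laws as those of $c_j+B_jY_j$, with $B_j$ of operator norm one.
By tightness the centers $c_j$ are bounded. One-dimensional projections of
$Y_j$ are then tight, and hence so is $Y_j$. A subsequence gives the
representation $c+BY$, and $B$ is invertible because the limit has a density.

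(c) Fix a unit vector $\theta$. Let $D$ be the open set of $a\in\theta^\perp$
such that $p$ is not identically zero on $a+\RR\theta$. Take three collinear
points of $D$. Rigid motions tending to the identity carry the corresponding
three lines into flats on which $p$ is elliptical. On the moved lines, $p$ is
symmetric about three collinear points. These points stay bounded, because
they are midpoints of pairs of points in a compact set $\{p\ge\delta\}$.

Passing to the limit, $p$ is symmetric on $a+\RR\theta$ about a point
$a+\zeta(a)\theta$, and the three centers are collinear. The center is unique,
since two centers would make $p$ periodic on the line. Thus $\zeta$ is affine
on the intersection of $D$ with any line. It is therefore affine on a ball in
$D$. Using lines that meet this ball, it is affine on all of $D$.

So for every $\theta$, $p$ is invariant under an affine reflection along
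$\theta$. These maps preserve the mean and covariance of the uniform law on
$\{p\ge\delta\}$, for a fixed small $\delta>0$. In coordinates where that mean
is zero and that covariance is the identity, they are all the orthogonal
reflections. These generate the orthogonal group.
\end{IEEEproof}

Call a nonzero function $p\ge0$ on $\RR^d$ \emph{tame} if it is $C^3$, and $p$
and its derivatives up to order three are $O(|x|^{-d-2})$. For a surjective
linear map $\pi:\RR^d\to\RR^e$, let $\pi_*p$ be the marginal obtained by
integrating over the fibers. Call a tame $p$ \emph{consistent} if
\begin{equation}\label{Cons}
\pi\Big(\arg\max_{\pi^{-1}A}p\Big)=\arg\max_A\pi_*p
\end{equation}
for every such $\pi$ and every flat $A\subset\RR^e$ such that $p$ is not
identically zero on $\pi^{-1}A$.

Both properties pass to marginals and to nonzero restrictions to flats. For
consistency of a marginal, apply \eqref{Cons} to a composition of two maps.
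For a restriction, adjoin to $\pi$ the linear forms that are constant on the
flat.

\begin{lemma}\label{Unique}
A tame consistent function $p$ on $\RR^4$ has a unique maximizer.
\end{lemma}

\begin{IEEEproof}
Suppose that $0$ and $v\ne0$ are maximizers. For a unit vector $u$, let
$p_u(t)$ be the integral of $p$ over $\{u\cdot x=t\}$. By \eqref{Cons}, $p_u'$
vanishes at $0$ and at $u\cdot v$. If $u\cdot v\ne0$, then $p_u''$ has a zero
between these points. Since $p_u''(t)$ is continuous in $(u,t)$, we get
$p_u''(0)=0$ for all $u\perp v$.

Let $g$ be the marginal of $p$ on $v^\perp\cong\RR^3$. Then $g(0)>0$, and
$g_u=p_u$ for $u\perp v$. But Radon's inversion formula gives
\[
0=\int_{S^2}g_u''(0)\,du=2\pi\int\frac{\Delta g(x)}{|x|}\,dx=-8\pi^2g(0),
\]
a contradiction.
\end{IEEEproof}

Say that $p$ has \emph{property (U)} if it is tame and consistent, and has a
unique maximizer on every line on which it is not identically zero. Uniqueness
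then holds on every such flat. By \eqref{Cons}, marginals inherit (U).

\begin{lemma}\label{Shadows}
Let $p$ have property (U) on $\RR^d$, $d\ge2$, and put $\bar s=\max p$. For
$0<s<\bar s$, the set $C_s=\{p\ge s\}$ is a strictly convex body with boundary
$\{p=s\}$. Let $\pi$ map onto $\RR^e$, $e\ge2$, and put
$M(a)=\max_{\pi^{-1}a}p$. Then
\[
\pi_*p=\varphi(M),
\]
where $\varphi$ is continuous and strictly increasing on $[0,\bar s]$, and
$\varphi(0)=0$.
\end{lemma}

\begin{IEEEproof}
On a supporting hyperplane of the compact set $C_s$, the points of contact
have $p=s$ and maximize $p$. So there is only one. It follows that the convex
hull of $C_s$ is strictly convex and that $p=s$ on its boundary.

Suppose that $p(x)\le s$ at an interior point $x$ of the hull. Every line
through $x$ contains two boundary points, where $p=s$. By uniqueness the
maximum on the line exceeds $s$. It is attained at $x+\tau(\theta)\theta$,
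where $\theta$ is a unit vector along the line. The function $\tau$ is odd and
nowhere zero, and it is continuous by uniqueness and compactness. This is
impossible on a connected sphere, which proves the first claim.

The first claim also applies to $g=\pi_*p$. Note that $\{M\ge s\}=\pi C_s$ and
$\{M=s\}=\partial(\pi C_s)$. Let $H$ be a supporting hyperplane of $\pi C_s$
at $a$. The maximizer of $p$ on $\pi^{-1}H$ projects to $a$. By \eqref{Cons},
$a$ maximizes $g$ on $H$, so $\nabla g(a)\perp H$. Hence $g$ is constant along
every Lipschitz curve in $\partial(\pi C_s)$. Since $e\ge2$, it has one value
$\varphi(s)>0$ on that surface.

The maximizer of $g$ is unique, so $\varphi(s)<\max g$. The boundary of the
convex body $\{g\ge\varphi(s)\}$ thus contains that of $\pi C_s$, and the two
bodies coincide. The bodies $\pi C_s$ are strictly nested, so $\varphi$ is
strictly increasing. Also, $g$ and $M$ have the same zeros and the same
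maximizer, which defines $\varphi$ at the endpoints. Finally, $\varphi$ is
continuous because it is monotone with range $[0,\max g]$.
\end{IEEEproof}

In the setting of Lemma \ref{Shadows}, define the \emph{excess mass}
\begin{equation}\label{Excess}
G_\pi(s)=\int\big[\pi_*p(a)-\varphi(s)\big]_+\,da
=\int_s^{\bar s}|\pi C_r|\,d\varphi(r),
\end{equation}
where $|\cdot|$ denotes volume. It is continuous in $s$ and depends on $\pi$
only through its kernel.

\begin{lemma}\label{Three}
Let $p$ have property (U) on $\RR^3$. Then every $C_s$ is an ellipsoid, and
$G_\pi$ is the same for all maps $\pi$ onto $\RR^2$.
\end{lemma}

\begin{IEEEproof}
Write points as $(x,z)\in\RR^2\times\RR$, and let $\pi_b(x,z)=x-zb$ for
$b\in\RR^2$. Define
\begin{align*}
g(a,b)&=\int p(a+zb,z)\,dz,\\
w(a,b)&=\int z\,p(a+zb,z)\,dz,\\
M(a,b)&=\max_z p(a+zb,z).
\end{align*}
Where $M>0$, the maximizer $z=\zeta(a,b)$ is unique and hence continuous. By
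the envelope theorem $M$ is $C^1$ there. By tameness we may differentiate $g$,
and $w$ with respect to $a$, under the integral sign. We obtain
\begin{equation}\label{JohnEq}
\nabla_bg=\nabla_aw,\qquad \nabla_bM=\zeta\,\nabla_aM .
\end{equation}
The first identity is the first-order form of John's equation.

Let $\Sigma\subset(0,\bar s)$ be the set of regular values of $p$. It is open
by compactness and dense by Sard's theorem. At the maximizer on a line we have
$\nabla_aM=\nabla_xp$ and $b\cdot\nabla_xp+\partial_zp=0$. Hence
$\nabla_aM\ne0$ wherever $M\in\Sigma$. By Lemma \ref{Shadows},
$g=\varphi(b,M)$. The implicit function theorem shows that $\varphi$ is $C^1$
on $\RR^2\times\Sigma$.

Fix $b$ and put $\kappa(s)=\nabla_b\varphi(b,s)$. Where $M\in\Sigma$,
\eqref{JohnEq} gives
\begin{equation}\label{Key}
\nabla_aw=\kappa(M)+\partial_s\varphi(b,M)\,\zeta\,\nabla_aM .
\end{equation}
The last term is normal to the closed $C^1$ curve $\{M=s\}$. Therefore, for
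some number $\beta(s)$,
\begin{equation}\label{Affine}
w(a,b)=\kappa(s)\cdot a+\beta(s)\quad\text{on }\{M=s\}.
\end{equation}
Evaluate \eqref{Affine} at three noncollinear points of the curve that depend
on $s$ in a $C^1$ manner. Solving the linear system shows that $\kappa$ and
$\beta$ are $C^1$ on $\Sigma$. We may thus differentiate
$w=\kappa(M)\cdot a+\beta(M)$ in $a$. Comparison with \eqref{Key} yields
\[
\partial_s\varphi(b,s)\,\zeta(a,b)=\kappa'(s)\cdot a+\beta'(s)
\quad\text{on }\{M=s\}.
\]

Since $\varphi(b,\cdot)$ is strictly increasing, $\partial_s\varphi(b,s)>0$
for a dense set of $s$. For these $s$, the function $\zeta$ is affine on
$\{M=s\}$. So the set
\[
\{(a+\zeta(a,b)\,b,\ \zeta(a,b)):M(a,b)=s\}
\]
is planar. This set is the shadow boundary of $C_s$ in the direction $(b,1)$.
By continuity of $\zeta$ it is planar for every $s\in(0,\bar s)$. The
coordinates and $b$ were arbitrary, so Blaschke's theorem shows that $C_s$ is
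an ellipsoid.

Now fix $s\in\Sigma$. The first integrand in \eqref{Excess} is locally
Lipschitz in $b$, with locally bounded support. It is differentiable in $b$
off the null set $\{M=s\}$. By dominated convergence and \eqref{JohnEq},
\[
\nabla_bG_{\pi_b}(s)=\int_{\pi_bC_s}
\nabla_a\big[w-\kappa(s)\cdot a-\beta(s)\big]\,da .
\]
This vanishes by \eqref{Affine} and the divergence theorem. So $G_{\pi_b}(s)$
does not depend on $b$ for $s\in\Sigma$, and by continuity for every $s$. Any
two directions have the form $(b,1)$ in a common coordinate system, which
completes the proof.
\end{IEEEproof}

\begin{lemma}\label{Seven}
A tame consistent function $q$ on $\RR^7$ is elliptical.
\end{lemma}

\begin{IEEEproof}
Normalize $q$ to have integral one. By Lemma \ref{Elliptical}(a), it suffices
to show that each four-dimensional marginal $p$ is elliptical. The preimage in
$\RR^7$ of a line in $\RR^4$ is a four-dimensional flat. Lemma \ref{Unique}
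and \eqref{Cons} therefore show that $p$ has property (U).

By Lemmas \ref{Shadows} and \ref{Three}, every three-dimensional projection of
$C_s=\{p\ge s\}$ is an ellipsoid. So, on every three-dimensional subspace, the
odd part of the support function of $C_s$ is linear and the even part is a
Euclidean norm. The same then holds on $\RR^4$. Thus $C_s$ is the image of the
unit ball under a map $x\mapsto c_s+Q_s^{1/2}x$, with $Q_s$ positive definite.
Let $\omega_s$ be the image of the uniform law on the unit sphere under this
map. It is concentrated on $\{p=s\}$.

Let $\pi$ and $\pi'$ map $\RR^4$ onto $\RR^2$. If their kernels share a line,
both factor through one three-dimensional marginal, whose level sets are the
projections of the $C_s$. Lemma \ref{Three} then gives $G_\pi=G_{\pi'}$. Any
two kernels each share a line with a suitable third one. Hence $G_\pi=G$ is
independent of $\pi$.

Let $\nu=-dG$, a probability measure on $(0,\bar s)$. By \eqref{Excess},
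\[
\pi_*p=\int\mathbf 1_{\pi C_s}\,d\varphi(s)
=\int\frac{\mathbf 1_{\pi C_s}}{|\pi C_s|}\,\nu(ds).
\]
The uniform law on the unit sphere of $\RR^4$ projects to the uniform law on
the unit disk. So $\pi_*\omega_s$ is uniform on $\pi C_s$. The measures
$p\,dx$ and $\int\omega_s\,\nu(ds)$ therefore have the same two-dimensional
marginals, and they are equal.

Divide this equality by $p$ and restrict it to $C_s$. This shows that Lebesgue
measure on $C_s$ equals $\int_s^{\bar s}\omega_r\,\nu(dr)/r$. Relabel the
ellipsoids by their volume $v$. Lebesgue measure on the ellipsoid of volume
$v$ is then $\int_0^v\omega_t\,dt$. First moments give
$vc_v=\int_0^vc_t\,dt$, so $c_v$ is constant. Second moments about this center
give
\[
\frac{vQ_v}{6}=\int_0^v\frac{Q_t}{4}\,dt ,
\]
so $Q_v=\sqrt v\,Q$ for a fixed matrix $Q$. The level sets of $p$ are thus
concentric and homothetic.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{MainInterp}}

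Sufficiency and formula \eqref{Interp} were shown in Section \ref{Forward}.
Suppose that $F$ is interpolation consistent. Put $n=151$, and fix a subspace
$W$ of finite dimension $m\ge315$ with any Euclidean structure. These numbers
are not optimized.

\emph{Step 1: generic marginals are smooth.}
We use a standard averaging argument for projections; see \cite{Mattila}. The
density $p_W$ is bounded and integrable, so $\chi(L)=\EE e^{iLF}$ is square
integrable on $W$. For a uniformly distributed $n$-dimensional subspace
$T\subset W$, polar coordinates give
\[
\EE\int_T|L|^{m-n}|\chi(L)|^2\,dL=c\int_W|\chi(L)|^2\,dL<\infty .
\]
For almost every $T$, the density $p_T$ thus lies in the Sobolev space of
order $(m-n)/2>n/2+6$. It then has bounded continuous derivatives up to order
six. Fix such a $T$.

\emph{Step 2: generic sections are tame.}
Let $R\subset T$ be uniformly distributed of dimension $144$. For $y\in R^*$,
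the flat $P_y=\{f\in T^*:f|_R=y\}$ has dimension seven. For fixed $f$, the
probability that $f|_R$ has length at most $\rho$ is at most
$C(\rho/|f|)^{144}$. Hence
\[
\EE\int_{|y|\le\rho}\int_{P_y}|f|^{144}p_T(f)\,df\,dy\le C\rho^{144}.
\]
For almost every $(R,y)$, the restriction $q$ of $p_T$ to $P_y\cong\RR^7$
therefore satisfies
\begin{equation}\label{Good}
\int|x|^{144}q(x)\,dx<\infty,\qquad\int q(x)\,dx=p_R(y).
\end{equation}
Fix such a pair with $q\not\equiv0$. The function $q$ is bounded and
Lipschitz, so $q\ge q(x)/2$ on a ball about $x$ of radius proportional to
$q(x)$. Then \eqref{Good} gives $q(x)^8=O(|x|^{-144})$, that is,
$q(x)=O(|x|^{-18})$. On unit balls we have the interpolation inequality
\[
\|D^jq\|_\infty\le C\|q\|_\infty^{1-j/6}\|q\|_{C^6}^{j/6}.
\]
So the derivatives of order $j\le3$ are $O(|x|^{-9})$, and $q$ is tame.

\emph{Step 3: these sections are consistent.}
Let $R\subset S\subset T$, and use nested bases to write points of $T^*$ as
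$(y,u,v)$. The identities expressing a marginal density as an integral hold
almost everywhere. By continuity and Fatou's lemma, the inequalities
\[
p_R(y)\ge\int p_S(y,u)\,du,\qquad p_S(y,u)\ge\int q(u,v)\,dv
\]
hold at our $y$ and at every $u$. By \eqref{Good}, the second is an equality
for almost every $u$. Both sides are continuous, so it is an equality for
every $u$.

Thus $p_S(y,\cdot)$ is the corresponding marginal of $q$, for every $S$
between $R$ and $T$. Up to affine coordinates, every marginal of $q$ arises in
this way. Every flat in its domain is obtained by prescribing $F_{R'}$ for
some $R\subset R'\subset S$. Interpolation consistency for
$R'\subset S\subset T$ is exactly \eqref{Cons}.

\emph{Step 4: conclusion.}
By Lemma \ref{Seven}, the restriction of $p_T$ to almost every
seven-dimensional flat is elliptical; the zero function is trivially so. By
Lemma \ref{Elliptical}(c), $p_T$ is elliptical. This holds for almost every
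$n$-dimensional $T\subset W$, and so for all of them by Lemma
\ref{Elliptical}(b).

Every two-dimensional subspace of $\cL$ lies in such a $T$ for some $W$. Lemma
\ref{Elliptical}(a) gives $\EE e^{iLF}=e^{iL\mu}\psi(K(L,L))$ on $\cL$. Since
$\cL$ is infinite-dimensional, Schoenberg's theorem yields \eqref{Mixture}.
Finally, $\lambda>0$ almost surely because $LF$ has no atoms for $L\ne0$.
\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{MainNoisy}}

The implication (iii)$\Rightarrow$(i) and formula \eqref{RKHS} were shown in
Section \ref{Forward}.

\emph{(i)$\Rightarrow$(ii).}
Fix $S\subset T$ and a basis of $S$, with coordinates $u_l$ on $S^*$. Put
\[
U_1(u)=-\log p_S(u),\qquad U_2(u)=-\log\max_{f|_S=u}p_T(f).
\]
These functions are continuous with values in $(-\infty,\infty]$, are bounded
below, and tend to infinity at infinity. Call $\Phi$ \emph{attainable} if it
equals $\sum_iV(y_i-L_iu)/(2\sigma^2)$ plus a constant, for a data set with
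all $L_i\in S$. By (i), $U_1+\Phi$ and $U_2+\Phi$ have a common minimizer
whenever $\Phi$ is attainable.

We first extend this to quadratic $\Phi$. Choose points of differentiability
$\alpha<\beta$ of $V$ with $V(\alpha)=V(\beta)>\min V$. Put
$c_0=[V'(\beta)-V'(\alpha)]/2>0$. As $v\to0$,
\begin{align*}
\int_\alpha^\beta&[V(t+v)-V(t)]\,dt\\
&=\int_0^v[V(\beta+r)-V(\alpha+r)]\,dr=c_0v^2+o(v^2).
\end{align*}
The first integrand is monotone in $t$ and is $O(|v|)$. Its sum over the
points $t_j=\alpha+j(\beta-\alpha)/k$, $1\le j\le k$, therefore differs from
$k/(\beta-\alpha)$ times the integral by $O(|v|)$. Consequently
\[
\Psi_k(r)=\sum_{j=1}^k\big[V(t_j+r/\sqrt k)-V(t_j)\big]
\longrightarrow\frac{c_0r^2}{\beta-\alpha}.
\]

For $\rho>0$ and $x\in S^*$, the function
$\sum_l\Psi_k(\rho(x_l-u_l))/(2\sigma^2)$ of $u$ is attainable. It uses only
positive multiples of the basis functionals. So for every $\tau>0$, the
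function $\tau|x-u|^2$ is a pointwise limit of attainable functions. By
convexity the convergence is locally uniform, and the functions are eventually
bounded below uniformly. The corresponding common minimizers are therefore
bounded. Any of their limit points attains both minima
\[
E_j(x)=\min_u\big[U_j(u)+\tau|x-u|^2\big],\qquad j=1,2 .
\]

The Moreau envelope $E_j$ is locally Lipschitz, since $E_j(x)-\tau|x|^2$ is
finite and concave. Where it is differentiable, its gradient is $2\tau(x-u)$
for any minimizer $u$. So $\nabla E_1=\nabla E_2$ almost everywhere, and
$E_1-E_2$ is constant. The constant is $\min U_1-\min U_2$, because
$\min E_j=\min U_j$. As $\tau\to\infty$, $E_j$ increases to $U_j$. This proves
(ii).

\emph{(ii)$\Rightarrow$(iii).}
Maximizing in two stages shows that (ii) implies interpolation consistency. By
Theorem \ref{MainInterp}, the densities have the form \eqref{MixDensity}.
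Apply (ii) with $\dim S=1$ and $\dim T=3$. It says that $h_1$ is proportional
to $h_3=-2h_1'$, so $h_1$ is an exponential function. By uniqueness of Laplace
transforms, $\lambda$ is constant.
\hfill$\blacksquare$

\subsection{Proof of Proposition \ref{Averages}}

In the proof of Theorem \ref{MainInterp}, let $W$ be spanned by $m$ point
evaluations. Consider only those $T$ and $R$ that contain a functional whose
$m$ weights are all strictly positive. These are nonempty open conditions.
Every subspace between such an $R$ and $W$ is spanned by functionals with
nonnegative weights. Steps 1--3 therefore apply unchanged. They show that
$p_T$ is elliptical on almost every seven-dimensional flat whose direction
lies in a certain nonempty open set.

Now follow the proof of Lemma \ref{Elliptical}(c), with $\theta$ parallel to
one of these flats. Such vectors $\theta$ fill a nonempty open set. Since
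$p_T>0$, the center $\zeta$ is defined on all of $\theta^\perp$. It is
continuous, being unique and locally bounded. It is affine along all lines
whose directions lie in a nonempty open set. Its distributional Hessian
therefore vanishes, and $\zeta$ is affine.

In suitable coordinates, $p_T$ is thus invariant under the orthogonal
reflections along an open set of directions. Fix one such direction
$\theta_0$. Products of two of these reflections give all small rotations in
every plane containing $\theta_0$. Hence they generate the orthogonal group,
and $p_T$ is elliptical. Every two-dimensional subspace of $\cL$ lies in some
$T$ of the kind considered, so Step 4 concludes as before.

For Theorem \ref{MainNoisy}, choose a basis of $S$ with nonnegative weights.
The proof of (i)$\Rightarrow$(ii) then uses only permitted measurements. It
gives (ii) for all permitted $S\subset T$, and hence the restricted form of
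interpolation consistency. So $F$ is a Gaussian scale mixture. Taking $S$ and
$T$ spanned by one and three point evaluations shows that $\lambda$ is
constant.
\hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{KW}
G.~Kimeldorf and G.~Wahba, ``A correspondence between Bayesian estimation on
stochastic processes and smoothing by splines,'' \emph{Ann. Math. Statist.},
vol.~41, pp. 495--502, 1970.

\bibitem{Kanagawa}
M.~Kanagawa, P.~Hennig, D.~Sejdinovic, and B.~K. Sriperumbudur, ``Gaussian
processes and kernel methods: A review on connections and equivalences,''
arXiv:1807.02582, 2018.

\bibitem{Unser}
M.~Unser, ``Generalized splines and Gaussian processes,'' arXiv:2608.28446,
2026.

\bibitem{ABBP}
A.~Y. Aravkin, B.~M. Bell, J.~V. Burke, and G.~Pillonetto, ``The connection
between Bayesian estimation of a Gaussian random field and RKHS,''
arXiv:1301.5288, 2013.

\bibitem{Fair}
``Gaussian process regression with fairness objectives,'' arXiv:2612.19818,
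2026, Section 4.1.1.

\bibitem{LS}
M.~Lassas and S.~Siltanen, ``Can one use total variation prior for
edge-preserving Bayesian inversion?'' \emph{Inverse Problems}, vol.~20,
pp. 1537--1563, 2004.

\bibitem{LSS}
M.~Lassas, E.~Saksman, and S.~Siltanen, ``Discretization-invariant Bayesian
inversion and Besov space priors,'' \emph{Inverse Probl. Imaging}, vol.~3,
pp. 87--122, 2009.

\bibitem{DLSV}
M.~Dashti, K.~J.~H. Law, A.~M. Stuart, and J.~Voss, ``MAP estimators and their
consistency in Bayesian nonparametric inverse problems,'' \emph{Inverse
Problems}, vol.~29, 095017, 2013.

\bibitem{HB}
T.~Helin and M.~Burger, ``Maximum a posteriori probability estimates in
infinite-dimensional Bayesian inverse problems,'' \emph{Inverse Problems},
vol.~31, 085009, 2015.

\bibitem{ABDH}
S.~Agapiou, M.~Burger, M.~Dashti, and T.~Helin, ``Sparsity-promoting and
edge-preserving maximum a posteriori estimators in non-parametric Bayesian
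inverse problems,'' \emph{Inverse Problems}, vol.~34, 045002, 2018.

\bibitem{Vershik}
A.~M. Vershik, ``Some characteristic properties of Gaussian stochastic
processes,'' \emph{Theory Probab. Appl.}, vol.~9, pp. 353--356, 1964.

\bibitem{Hardin}
C.~D. Hardin, ``On the linearity of regression,'' \emph{Z. Wahrsch. Verw.
Gebiete}, vol.~61, pp. 293--302, 1982.

\bibitem{Kano}
Y.~Kano, ``Consistency property of elliptical probability density functions,''
\emph{J. Multivariate Anal.}, vol.~51, pp. 139--147, 1994.

\bibitem{AMP}
A.~Argyriou, C.~A. Micchelli, and M.~Pontil, ``When is there a representer
theorem? Vector versus matrix regularizers,'' \emph{J. Mach. Learn. Res.},
vol.~10, pp. 2507--2529, 2009.

\bibitem{DS}
F.~Dinuzzo and B.~Sch\"olkopf, ``The representer theorem for Hilbert spaces: A
necessary and sufficient condition,'' in \emph{Advances in Neural Information
Processing Systems 25}, 2012.

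\bibitem{GN}
R.~Gribonval and M.~Nikolova, ``On Bayesian estimation and proximity
operators,'' arXiv:1807.04021, 2018.

\bibitem{Liu}
K.~Liu, ``Can one regularizer reproduce posterior means at two noise levels?''
arXiv:2609.13926, 2026.

\bibitem{John}
F.~John, ``The ultrahyperbolic differential equation with four independent
variables,'' \emph{Duke Math. J.}, vol.~4, pp. 300--322, 1938.

\bibitem{Shah}
A.~Shah, A.~G. Wilson, and Z.~Ghahramani, ``Student-$t$ processes as
alternatives to Gaussian processes,'' in \emph{Proc. AISTATS}, 2014.

\bibitem{Gruber}
P.~M. Gruber, \emph{Convex and Discrete Geometry}. Springer, 2007.

\bibitem{Schoenberg}
I.~J. Schoenberg, ``Metric spaces and completely monotone functions,''
\emph{Ann. of Math.}, vol.~39, pp. 811--841, 1938.

\bibitem{Mattila}
P.~Mattila, \emph{Fourier Analysis and Hausdorff Dimension}. Cambridge
University Press, 2015.

\end{thebibliography}
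\end{document}
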